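# Sharp cut-norm stability for observed quantum graphon systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quantum graphon systems on a finite time horizon, with bounded operators and Lipschitz feedback, under homodyne detection or unitary photon counting. We determine, up to constants, the worst-case effect of a cut-norm perturbation of the graphon. For a common initial state, the stability inequality of Chalal, Amini, Guo and Amini holds in infinite dimension for every bounded interaction, and its order is optimal. For arbitrary label-dependent initial states, it holds for all interactions of Schatten class $p$ if and only if $p\le 8$. For bounded interactions, it holds for all sets of initial states of covering dimension $D$ if and only if $D<12$ for pure states, and $D<8$ for mixed states.

## I. Introduction

Graphons describe the limits of dense networks [3], and a graphon model is useful only if its solution is stable in the cut norm, in which these networks converge. Such stability is known for classical particles [4], [5]. For continuously observed quantum particles, the homogeneous mean-field limit was derived by Kolokoltsov [6]; see [7], [8] for extensions.

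Chalal, Amini, Guo and Amini [1] introduced the heterogeneous quantum system and obtained

$$\mathbb E\int_0^1\sup_{t\le T}\|\tilde\gamma^u_t-\hat\gamma^u_t\|_2^2\,du\le C\|\tilde W-\hat W\|_\square .\tag{$\star$}$$

They work in finite dimension with a common initial state, and $C$ depends on Frobenius norms. Their sequel [2, Theorem 2] treats infinite dimension for Hilbert–Schmidt interaction and measurement operators, but with the $L^1$ norm in place of the cut norm. This is a real loss, since Bernoulli samples of a graphon do not in general converge in $L^1$.

Our aim is to find exactly how far $(\star)$ extends. Let $d\le\infty$ be the dimension. Suppose that the singular values of the interaction are $O(k^{-\beta})$, and that the initial states can be covered by $k$ balls of radius $O(k^{-\alpha})$. Put $\theta=8\beta+12\alpha$ for pure initial states and $\theta=8\beta+8\alpha$ for mixed ones. Under the boundedness and Lipschitz conditions of Assumption 1, we prove that the worst value of the left side of $(\star)$ at cut distance $\varepsilon$ has order

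$$\varepsilon\Big(\sum_{1\le k\le\min(d,\varepsilon^{-2})}k^{-\theta}\Big)^{1/2}.$$

The only exception is $(\alpha,\beta)=(0,1/8)$, where the order is $\varepsilon$. For $d=\infty$ the formula gives $\varepsilon$, $\varepsilon\sqrt{\log(1/\varepsilon)}$ or $\varepsilon^\theta$ according as $\theta>1$, $\theta=1$ or $\theta<1$. The lower bound holds for every admitted free Hamiltonian, measurement and feedback.

Several tools are classical. Grothendieck's inequality [9] was applied to the cut norm in [10] and to oscillators on graphs in [11]. Lemma 3 is an operator analogue of the row–column splitting of Schur multipliers due to Varopoulos, Pisier, and Davidson and Donsig; see [12]. The change of variables in Lemma 2 is that of Doss, Sussmann and Clark, used for quantum filters in [13]. For well-posedness of such filters in infinite dimension, see also [14]. Our examples are a multiscale version of Lindsey's observation that Hadamard matrices have small cut norm.

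Section II collects the facts on graphons. Section III describes the system and reduces its stability to a static estimate. Section IV gives the upper bound, Section V the matching examples, and Section VI concludes.

### A. Notations

Fix $T>0$, $I=[0,1]$, and a separable Hilbert space $\mathbb H$ of dimension $2\le d\le\infty$. We write $\|\cdot\|_p$ for the Schatten norms, so that $p=1,2,\infty$ give the trace, Frobenius and operator norms. The trace class is $\mathcal C_1$, the set of states is $\mathcal S$, and $\mathcal E=L^2(I;\mathcal C_1)$. A *profile* is a measurable map $\rho:I\to\mathcal S$.

For a bounded operator $K$ on $\mathbb H\otimes\mathbb H$ and $Y\in\mathcal C_1$, define $K^Y$ by $\operatorname{tr}(K^YX)=\operatorname{tr}(K(X\otimes Y))$ for all $X\in\mathcal C_1$. Then $\|K^Y\|_\infty\le\|K\|_\infty\|Y\|_1$. The singular values are $s_k(K)=\inf\{\|K-K'\|_\infty:\operatorname{rank}K'<k\}$.

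The constants $c,C>0$ depend only on $T$ and on the parameters $M,\alpha,\beta$ below. They never depend on $d$.

## II. Graphons and Grothendieck's inequality

A *kernel* is a bounded measurable function $\Delta:I^2\to\mathbb R$, and a *graphon* is a symmetric kernel with values in $[0,1]$. For a vector-valued function $y$ and a measurable set $S\subset I$, put

$$(\mathcal T_\Delta y)^u=\int_I\Delta(u,v)y^v\,dv,\qquad [\Delta]_S=\sup_{f:I\to[-1,1]}\int_S|(\mathcal T_\Delta f)^u|\,du .$$

The cut norm $\|\Delta\|_\square=\sup_{S,S'}|\int_{S\times S'}\Delta|$ satisfies $\|\Delta\|_\square\le[\Delta]_I\le4\|\Delta\|_\square$ [3, Lemma 8.11]. We write $\Delta w$ for the kernel $\Delta(u,v)w(v)$.

**Lemma 1.** *If $y$ is bounded and measurable with values in a separable Hilbert space, then*

$$\int_S\|(\mathcal T_\Delta y)^u\|\,du\le2[\Delta]_S\sup_v\|y^v\|.\tag{1}$$

*If the sets $S_i\subset S$ are disjoint and $\sum_iw_i(v)^2\le1$ for all $v$, then*

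$$\sum_i[\Delta w_i]_{S_i}\le2[\Delta]_S.\tag{2}$$

*In particular, $\sum_{i=1}^n[\Delta]_{S_i}\le2\sqrt n\,[\Delta]_S$.*

*Proof.* Inequality (1) is the real Grothendieck inequality, whose constant is less than $2$ [9]. A complex Hilbert space is regarded here as a real one. For (2), apply (1) to $y=(w_if_i)_i\in\ell^2$ with $|f_i|\le1$, and keep only the $i$-th coordinate on $S_i$. ∎

## III. Observed quantum graphon systems

### A. The model

**Assumption 1.** Let $M\ge2$. The operators $\tilde H,\hat H$ on $\mathbb H$ and $A$ on $\mathbb H\otimes\mathbb H$ are self-adjoint, and $A$ is symmetric under exchange of the factors. These operators and $L$ have operator norm at most $M$. The feedback $\kappa:\mathcal S\to[-M,M]$ is $M$-Lipschitz in trace norm, and $\eta\in[0,1]$. For photon counting, $L$ is unitary.

Given a graphon $W$ and a profile $\rho$, set $\gamma_0^u=\rho^u$ and

$$m_t^u=\mathbb E\gamma_t^u,\qquad h_t^u=A^{(\mathcal T_Wm_t)^u},\qquad H_t^u=\tilde H+h_t^u+\kappa(\gamma_t^u)\hat H .$$

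As in [2], let $\mathcal DX=LXL^\dagger-\frac12\{L^\dagger L,X\}$. Also put $\mathcal GX=\sqrt\eta\,(LX+XL^\dagger)$ and $\ell(X)=\operatorname{tr}\mathcal GX$.

*Homodyne detection.* With a Brownian motion $B$,

$$d\gamma_t^u=\big(-\mathrm i[H_t^u,\gamma_t^u]+\mathcal D\gamma_t^u\big)dt+\big(\mathcal G\gamma_t^u-\ell(\gamma_t^u)\gamma_t^u\big)dB_t.\tag{3}$$

*Photon counting.* With a Poisson process $N$ of rate one,

$$d\gamma_t^u=-\mathrm i[H_t^u,\gamma_t^u]dt+\big(L\gamma_{t-}^uL^\dagger-\gamma_{t-}^u\big)dN_t.\tag{4}$$

Solutions are adapted, measurable in $u$, $\mathcal S$-valued, and continuous or càdlàg in trace norm. The equations are tested against bounded operators.

For two graphons $\tilde W,\hat W$, with the same profile and noise, set

$$\Delta=\tilde W-\hat W,\qquad \mathrm{Err}_p=\int_I\mathbb E\sup_{t\le T}\|\tilde\gamma_t^u-\hat\gamma_t^u\|_p^2\,du .$$

We drive all labels by one noise. Since labels interact only through expectations, giving each label its own noise, as in [1], changes neither $m$ nor $\mathrm{Err}_p$.

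### B. Pathwise estimates

**Definition 1.** A continuous seminorm $\mathfrak n$ on $\mathcal E$ is *admissible* if $\mathfrak n(f\Phi X)\le\mathfrak n(X)$ for every measurable $f:I\to[-1,1]$ and every linear contraction $\Phi$ of $\mathcal C_1$. Here $(f\Phi X)^u=f(u)\Phi(X^u)$.

The label enters the equations only through scalar coefficients. We shall see that the dynamics therefore control every admissible seminorm. Call a norm-continuous self-adjoint path $h$ with $\|h_t\|_\infty\le M$ a *field*.

**Lemma 2.** *For a prescribed field and initial state, each of (3) and (4) has a unique solution. There is a random variable $\Lambda$, depending only on the noise, $T$ and $M$, such that $\mathbb E\Lambda^4\le C$ and the following hold.*

*(a) Solutions with fields $h,h'$ and the same initial state satisfy*
$$\sup_{s\le t}\|\gamma_s-\gamma'_s\|_1\le\Lambda\int_0^t\|[h_s-h'_s,\gamma'_s]\|_1\,ds.$$

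*(b) Let $h^u_t=A^{(\mathcal T_Wm_t)^u}$ for some measurable $m:I\to C([0,T];\mathcal S)$, and let $\gamma_0=\rho$. Then $\mathfrak n(\gamma_t)\le\Lambda\,\mathfrak n(\rho)$ for all $t\le T$ and all admissible $\mathfrak n$.*

*Proof.* Consider (3). For $|b|\le1$, put $\phi_b(x)=e^{b\mathcal G}x/\operatorname{tr}e^{b\mathcal G}x$. Since $e^{b\mathcal G}x=e^{\sqrt\eta bL}xe^{\sqrt\eta bL^\dagger}$, the denominator lies in $[e^{-2M},e^{2M}]$ on $\mathcal S$. Thus $\phi_b$ is a $C$-Lipschitz bijection of $\mathcal S$ with inverse $\phi_{-b}$.

Let $\tau_0=0$, and let $\tau_{i+1}$ be the first time after $\tau_i$ at which $b_t=B_t-B_{\tau_i}$ has modulus one. On $[\tau_i,\tau_{i+1}]$, equation (3) is equivalent to the following ordinary differential equation for $x_t=\phi_{-b_t}(\gamma_t)$:

$$\dot x=\mathcal K_tx-\operatorname{tr}(\mathcal K_tx)\,x,\qquad
\mathcal K_t=e^{-b_t\mathcal G}\Big(-\mathrm i[H_t,\cdot]+\mathcal D+\ell(\gamma_t)\mathcal G-\tfrac12\mathcal G^2\Big)e^{b_t\mathcal G}.\tag{5}$$

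Indeed, let $dz=z\ell(\gamma)(dB+\ell(\gamma)dt)$ with $z_{\tau_i}=1$. By Itô's formula, $\sigma=z\gamma$ satisfies
$$d\sigma=\big(-\mathrm i[H_t,\sigma]+\mathcal D\sigma+\ell(\gamma)\mathcal G\sigma\big)dt+\mathcal G\sigma\,dB.$$
Applying Itô's formula to each term of the exponential series shows that $\xi=e^{-b\mathcal G}\sigma$ solves $\dot\xi=\mathcal K_t\xi$. Normalization gives (5). The converse follows by reversing these steps from $\xi=x\exp\int\operatorname{tr}(\mathcal Kx)$.

The right side of (5) is $C$-Lipschitz in $x\in\mathcal S$, which gives uniqueness. For existence, freeze the scalars $\kappa$ and $\ell$ along a given path of states. Then $\mathcal K_t$ has the form $X\mapsto E_tX+XE_t^\dagger+(1-\eta)LXL^\dagger$. Its linear flow is invertible and preserves positivity, so the normalized flow solves the frozen equation in $\mathcal S$. By Grönwall's lemma, Picard iteration on the frozen path converges. The limit is adapted and measurable in the data.

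Changing the field from $h'$ to $h$ changes the right side of (5), evaluated at $x'$, by at most $C\|[h-h',\gamma']\|_1$. For $t\in[\tau_i,\tau_{i+1}]$, Grönwall's lemma therefore gives
$$\|\gamma_t-\gamma_t'\|_1\le C\|\gamma_{\tau_i}-\gamma'_{\tau_i}\|_1+C\int_{\tau_i}^t\|[h_s-h_s',\gamma_s']\|_1\,ds.$$

In the setting of (b), view (5) as an equation in $\mathcal E$. Its right side is a sum of boundedly many terms $f\Phi x$ with $|f|,\|\Phi\|\le C$, and of the integral
$$\int_IW(\cdot,v)\Phi_vx\,dv,\qquad\Phi_v=-\mathrm ie^{-b_t\mathcal G}[A^{m_t^v},e^{b_t\mathcal G}\,\cdot\,].$$
Hence $\mathfrak n(\dot x)\le C\mathfrak n(x)$. As $\gamma_t$ is also of the form $f\Phi x_t$, we get $\mathfrak n(\gamma_t)\le C\mathfrak n(\gamma_{\tau_i})$.

Iterating over the intervals proves (a) and (b) with $\Lambda=C^\nu$, where $\nu=\#\{i:\tau_i\le T\}$. For every $\lambda>0$,
$$\mathbb P(\tau_k\le T)\le e^{\lambda T}(\cosh\sqrt{2\lambda})^{-k},$$
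so $\nu$ has all exponential moments.

For (4), the same differential inequalities hold for $\gamma$ between jumps. Each jump applies a linear isometry independent of $u$, so $\Lambda$ can be taken constant. ∎

### C. Reduction to a static estimate

For $X,Y\in\mathcal E$, define

$$R(X,Y)^u=-\mathrm i\big[A^{(\mathcal T_\Delta Y)^u},X^u\big],\qquad Q(X,Y)=\sup_{g,\Phi,\Psi}\|R(\Psi X,g\Phi Y)\|_{\mathcal E}.$$

The supremum runs over measurable $g:I\to[-1,1]$ and linear contractions $\Phi,\Psi$ of $\mathcal C_1$. Then $Q(X,Y)\le2M\|X\|_{\mathcal E}\|Y\|_{\mathcal E}$, and $Q$ is an admissible seminorm in each variable. Put $q=Q(\rho,\rho)$.

**Proposition 1.** *Under Assumption 1, the systems (3) and (4) are well posed, $\mathrm{Err}_1\le Cq^2$, and*

$$\|\tilde m_t-\hat m_t-tR(\rho,\rho)\|_{\mathcal E}\le Ct^2q\qquad(t\le T).\tag{6}$$

*Proof.* Let $\Xi$ send a measurable $m:I\to C([0,T];\mathcal S)$ to the means of the solutions with fields $A^{\mathcal T_Wm}$. By Lemma 2(a),
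$$\sup_u\|\Xi(m)^u_t-\Xi(m')^u_t\|_1\le C\int_0^t\sup_u\|m_s^u-m_s'^u\|_1\,ds.$$
An iterate of $\Xi$ is thus a contraction, which proves well-posedness.

Lemma 2(b) and Jensen's inequality give $\mathfrak n(m_t)\le C\mathfrak n(\rho)$. Treating the two variables of $Q$ in turn, we obtain $\|R(\hat\gamma_t,\hat m_t)\|_{\mathcal E}\le C\Lambda q$.

Let $\mathsf e(t)^2$ be $\mathrm{Err}_1$ with horizon $t$. Since
$$\tilde h-\hat h=A^{\mathcal T_{\tilde W}(\tilde m-\hat m)}+A^{\mathcal T_\Delta\hat m},$$
Lemma 2(a) and Minkowski's inequality give $\mathsf e(t)\le C\int_0^t(\mathsf e(s)+q)ds$. Hence $\mathsf e(t)\le Ctq$.

For both detections, the means solve
$$\dot m=-\mathrm i[\tilde H+A^{\mathcal T_Wm},m]+\mathcal Dm-\mathrm i\,\mathbb E\big[\kappa(\gamma)[\hat H,\gamma]\big].$$
Subtracting the equations for the two graphons yields
$$\big\|\tfrac{d}{dt}(\tilde m_t-\hat m_t)-R(\hat m_t,\hat m_t)\big\|_{\mathcal E}\le C\mathsf e(t)\le Ctq.$$
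The same equation and Lemma 2(b) give $\mathfrak n(\hat m_t-\rho)\le Ct\,\mathfrak n(\rho)$. Therefore
$$\|R(\hat m_t,\hat m_t)-R(\rho,\rho)\|_{\mathcal E}\le Q(\hat m_t-\rho,\hat m_t)+Q(\rho,\hat m_t-\rho)\le Ctq.$$
Integration in time proves (6). ∎

## IV. The stability bound

**Definition 2.** Let $\alpha,\beta\ge0$. The pair $(A,\rho)$ has *class $(\alpha,\beta)$* if, for every $k\ge1$:

- $s_k(A)\le Mk^{-\beta}$;
- the range of $\rho$ contains a set of at most $k$ states such that every $\rho^u$ is within $Mk^{-\alpha}$ of this set in trace norm.

A zero exponent imposes no restriction beyond Assumption 1. In the *mixed setting* we put $\theta=8\beta+8\alpha$. In the *pure setting* all $\rho^u$ are required to be pure, and we put $\theta=8\beta+12\alpha$. For $0<\varepsilon\le1$, let $n_*=\min(d,\varepsilon^{-2})$ and

$$\Omega=\begin{cases}\varepsilon&\text{if }(\alpha,\beta)=(0,1/8),\\[2pt] \varepsilon\big(\sum_{1\le k\le n_*}k^{-\theta}\big)^{1/2}&\text{otherwise.}\end{cases}$$

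### A. Estimates at one scale

**Lemma 3.** *Let $K$ be Hilbert–Schmidt on $\mathbb H\otimes\mathbb H$, and let $n>0$ be real. There is a projection $\Pi$ on $\mathbb H$ such that, for all $Z\in\mathcal C_1$,*
$$\|K^Z\|_\infty\le\|K^Z\Pi\|_2+n^{-1/2}\|K\|_2\|Z\|_2,\qquad\|K^Z\Pi\|_2\le\sqrt n\,\|K\|_\infty\|Z\|_1.$$

*Proof.* The partial trace $G=\operatorname{tr}_2(K^\dagger K)$ is positive and has trace $\|K\|_2^2$. Its spectral projection $\Pi$ on $(\|K\|_2^2/n,\infty)$ has rank at most $n$, which gives the second inequality.

Take unit vectors $\varphi,\psi$ with $\Pi\psi=0$. Then $\langle\varphi,K^Z\psi\rangle=\operatorname{tr}(OZ)$, where $O_{kl}=\langle\varphi\otimes e_k,K(\psi\otimes e_l)\rangle$ in an orthonormal basis. We have
$$\|O\|_2^2\le\sum_l\|K(\psi\otimes e_l)\|^2=\langle\psi,G\psi\rangle\le\|K\|_2^2/n.$$
Thus $\|K^Z(1-\Pi)\|_\infty\le n^{-1/2}\|K\|_2\|Z\|_2$. ∎

Fix $g,\Phi,\Psi$ as in the definition of $Q$, and consider the trilinear map
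$$\Gamma(K,X,Y)^u=\big[K^{\Phi Z^u},\Psi X^u\big],\qquad Z=\mathcal T_\Delta(gY).$$

**Lemma 4.** *Suppose that $\|K\|_\infty\le1$ and $\|X^u\|_1,\|Y^u\|_1\le1$ for all $u$. Then $\|\Gamma^u\|_1\le2$. Moreover,*
$$\int_S\|\Gamma^u\|_1\,du\le8\sqrt n\,[\Delta]_S$$
*under any one of the following conditions:*

1. *$Y$ takes at most $n$ values;*
2. *$(1-P)Y^v(1-P)=0$ for all $v$, for some projection $P$ of rank at most $n$;*
3. *$X$ takes at most $n$ values;*
4. *$\operatorname{rank}K\le n^2$.*

*Proof.* We have $\|\Gamma^u\|_1\le2\|K^{\Phi Z^u}\|_\infty\le2\|Z^u\|_1\le2$.

In case 1, let $y^v\in\mathbb R^n$ be $g(v)$ times the coordinate vector indexing the value $Y^v$. Then $\|Z^u\|_1\le\sqrt n\|(\mathcal T_\Delta y)^u\|$, and (1) applies.

In case 2, $Z^u$ has rank at most $2n$, so $\|Z^u\|_1\le\sqrt{2n}\|Z^u\|_2$. Apply (1) in the Hilbert–Schmidt space.

In case 3, split $S$ into at most $n$ sets $S_i$ on which $X$ is constant. On $S_i$, factor $\Psi X=O_1O_2$ with $\|O_1\|_2,\|O_2\|_2\le1$. Then
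$$\|\Gamma^u\|_1\le\|K^{\Phi Z^u}O_1\|_2+\|O_2K^{\Phi Z^u}\|_2.$$
By (1), the integral over $S_i$ is at most $4[\Delta]_{S_i}$. Sum over $i$ using (2).

In case 4, $\|K\|_2\le n$. Use Lemma 3 for $\Phi Z^u$, and apply (1) to both terms. ∎

### B. Summing the scales

**Theorem 1 (Upper bound).** *Under Assumption 1, let $(A,\rho)$ have class $(\alpha,\beta)$, and let $\|\tilde W-\hat W\|_\square\le\varepsilon\le1$. For either setting and either detection, $q^2\le C\Omega$, and hence*
$$\mathrm{Err}_1\le C\,\Omega .$$

*Proof.* For $j\ge0$, choose $A_j$ of rank less than $4^j$ with $\|A-A_j\|_\infty\le2M4^{-j\beta}$. Put $A_{-1}=0$. Steps 1 and 2 treat $(\alpha,\beta)\ne(0,1/8)$.

*Step 1: decomposition.* Let $J=\lfloor\log_2n_*\rfloor$, so that $\Omega$ is comparable to $\varepsilon(\sum_{j=0}^J2^{j(1-\theta)})^{1/2}$. Let $\mathcal N_j$ be the set in Definition 2 for $k=2^j$.

Let $X_J^u$ be the point of $\mathcal N_J$ nearest to $\rho^u$. For $0\le j<J$, let $X_j^u$ be the point of $\mathcal N_j$ nearest to $X_{j+1}^u$. Ties are broken in a fixed order, and $X_{-1}=0$. Then $X_j-X_{j-1}$ takes at most $2^j$ values, and $\|\rho^u-X_j^u\|_1\le C2^{-j\alpha}$. The last bound is a geometric sum if $\alpha>0$, and is trivial if $\alpha=0$.

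In the mixed setting, take $Y_j=X_j$. In the pure setting, let $P_j$ project onto the span of the vectors representing the states in $\mathcal N_0,\dots,\mathcal N_j$, and take
$$Y_j=\rho-(1-P_j)\rho(1-P_j),\qquad Y_{-1}=0.$$
Then $Y_j-Y_{j-1}$ satisfies condition 2 of Lemma 4 with $n=2^{j+1}$. If $\rho^u=|\psi\rangle\langle\psi|$ and $|\varphi\rangle\langle\varphi|$ is its nearest point in $\mathcal N_j$, then
$$\|\rho^u-Y_j^u\|_1=\|(1-P_j)\psi\|^2\le1-|\langle\varphi,\psi\rangle|^2=\tfrac14\big\|\rho^u-|\varphi\rangle\langle\varphi|\big\|_1^2\le C4^{-j\alpha}.$$
This square accounts for the difference between the two settings.

Put $\Gamma_j=\Gamma(A-A_j,\rho-X_j,\rho-Y_j)$. We must bound $\|\Gamma_{-1}\|_{\mathcal E}^2$. By trilinearity,
$$\begin{aligned}\Gamma_{j-1}-\Gamma_j={}&\Gamma(A_j-A_{j-1},\rho-X_{j-1},\rho-Y_{j-1})\\&+\Gamma(A-A_j,X_j-X_{j-1},\rho-Y_{j-1})\\&+\Gamma(A-A_j,\rho-X_j,Y_j-Y_{j-1}).\end{aligned}$$
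In each term, the product of the norms of the three arguments is at most $C2^{-j\theta/4}$, and Lemma 4 applies with $n=2^{j+1}$. So $F_j(u)=\|\Gamma^u_{j-1}-\Gamma^u_j\|_1$ satisfies

$$F_j\le C2^{-j\theta/4},\qquad\int_SF_j\le C2^{j/2-j\theta/4}[\Delta]_S.\tag{7}$$

For the remainder, use the pointwise bound and, if $d<\infty$, condition 2 with $P=1$. This gives
$$\|\Gamma_J\|_{\mathcal E}^2\le C2^{-J\theta/2}\min(1,\sqrt d\,\varepsilon)\le C\varepsilon2^{J(1-\theta)/2}\le C\Omega.$$

*Step 2: summation.* Let $F=\sum_{j=0}^JF_j$. By (7), $\int F_j^2\le C\varepsilon2^{j(1-\theta)/2}$. If $\theta\ne1$, Minkowski's inequality and a geometric sum give $\int F^2\le C\Omega$.

If $\theta=1$, let $S_i$ be the set of labels at which $i$ is the first index with $\sum_{j\le i}F_j\ge F/2$. On $S_i$ we also have $F\le2\sum_{j\ge i}F_j\le C2^{-i/4}$. Hence
$$\int_{S_i}F^2\le C2^{-i/4}\sum_{j\le i}\int_{S_i}F_j\le C[\Delta]_{S_i}.$$
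By (2), $\int F^2\le C\varepsilon\sqrt{J+1}\le C\Omega$. All bounds are uniform in $g,\Phi,\Psi$, so $q^2\le C\Omega$.

*Step 3: the case $(\alpha,\beta)=(0,1/8)$.* Split $g\Phi\rho$ into the positive and negative parts of its real and imaginary parts. It suffices to show that $\int F^2\le C\varepsilon$, where now
$$F(u)=\|A^{Z^u}\|_\infty,\qquad Z=\mathcal T_\Delta Y,\qquad Y^v\ge0,\quad\operatorname{tr}Y^v\le1.$$

Let $\bar Y=\int Y^vdv$. Order an eigenbasis of its support by decreasing eigenvalue, and let $P_i$ project onto the first $2^i$ vectors, or onto all of them if there are fewer. Put $P_{-1}=0$ and $X_{(i)}=P_iXP_i-P_{i-1}XP_{i-1}$.

Since $-\bar Y\le Z^u\le\bar Y$, we can write $Z^u=\bar Y^{1/2}O\bar Y^{1/2}$ with $\|O\|_\infty\le1$. Thus $Z^u=\sum_iZ_{(i)}^u$ in trace norm, and $\|Z^u(1-P_i)\|_2\le2^{-i/2}$. It follows that

$$\|Z^u_{(i)}\|_2\le C2^{-i/2}.\tag{8}$$

If $X$ has rank one, the $X_{(i)}$ are orthogonal components of $X$ in the Hilbert–Schmidt space, each of rank at most two. So $\sum_i\|X_{(i)}\|_1^2\le2\|X\|_1^2$, and the triangle inequality extends this to all $X\in\mathcal C_1$. The weights $w_i(v)=\|Y^v_{(i)}\|_1$ therefore satisfy $\sum_iw_i^2\le2$.

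Write $\delta_i(S)=[\Delta w_i]_S$. By (1), a Hilbert-valued $y$ with $\|y^v\|\le aw_i(v)$ satisfies $\int_S\|\mathcal T_\Delta y\|\le2a\delta_i(S)$.

The increments $K_l=A_l-A_{l-1}$ satisfy $\|K_l\|_\infty\le C2^{-l/4}$ and $\|K_l\|_2\le C2^{3l/4}$. For $0\le l\le j$, we obtain

$$\int_S\big\|K_l^{Z^u_{(i)}}\big\|_\infty du\le C\begin{cases}2^{i/2-l/4}\,\delta_i(S),&i\le l,\\2^{l/4}\,\delta_i(S),&l<i\le j,\\2^{(l-i+j)/4}\,\delta_i(S)+2^{(l-i-j)/4}|S|,&i>j.\end{cases}$$

The first line uses $\|Z_{(i)}\|_1\le2^{i/2}\|Z_{(i)}\|_2$. The second uses Lemma 3 with $n=2^l$. The third uses Lemma 3 with $n=2^{l-(i-j)/2}$, and (8) for its second term.

Sum over $i\ge0$ and $l\le j$, and add the contribution of $A-A_j$. For some constant $C_0\ge M$ and all $j\ge0$,
$$\int_SF\le C_02^{-j/4}|S|+C2^{j/4}\sum_i2^{-|i-j|/4}\delta_i(S).$$
The sets $S_j=\{2C_02^{-j/4}<F\le2C_02^{-(j-1)/4}\}$ partition $\{F>0\}$. For $S=S_j$, the first term on the right is at most half of the left side. Hence
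$$\int_{S_j}F^2\le C\sum_i2^{-|i-j|/4}\delta_i(S_j).$$
For each fixed $k=i-j$, inequality (2) gives $\sum_j\delta_{j+k}(S_j)\le C\varepsilon$. Summing over $k$ completes the proof. ∎

## V. Extremal examples

**Theorem 2 (Lower bound).** *Fix either setting, either detection, and any $\tilde H,\hat H,L,\kappa,\eta$ satisfying Assumption 1. For all $\alpha,\beta\ge0$ and $0<\varepsilon\le1$, there are a pair $(A,\rho)$ of class $(\alpha,\beta)$, two $\{0,1\}$-valued graphons with $\|\tilde W-\hat W\|_\square\le\varepsilon$, and a time $t_0\le T$ such that*
$$\mathrm{Err}_\infty\ge\int_I\|\tilde m^u_{t_0}-\hat m^u_{t_0}\|_\infty^2\,du\ge c\,\Omega .$$
*If $d=\infty$ and $\alpha>0$, one pair $(A,\rho)$ serves for all $\varepsilon\le1/3$.*

The bound concerns the means, so no other coupling of the noises can improve it.

*Proof.* It suffices to construct data for which
$$r^2:=\int_I\|R(\rho,\rho)^u\|_\infty^2\,du\ge c\Omega.$$
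Indeed, (6) and Theorem 1 then give
$$\Big(\int_I\|\tilde m_t^u-\hat m_t^u\|_\infty^2du\Big)^{1/2}\ge tr-Ct^2q\ge(ct-Ct^2)\sqrt\Omega,$$
and we take for $t_0$ a small constant.

*Step 1: an example of order $\varepsilon$.* Let $e_0,e_1$ be orthonormal. Let $A$ project onto $e_0\otimes e_0$, and let every $\rho^u$ project onto $(e_0+e_1)/\sqrt2$. This pair belongs to every class. Take $\hat W=0$ and $\tilde W=\mathbf 1\{\min(u,v)\le\varepsilon/2\}$.

For $u\le\varepsilon/2$, the $(e_0,e_1)$ entry of $R(\rho,\rho)^u$ has modulus $1/4$. Thus $r^2\ge\varepsilon/32$. This settles the cases $\theta>1$, $n_*<8$, and $(\alpha,\beta)=(0,1/8)$.

*Step 2: interaction and initial states.* In the remaining cases, put $J=\lfloor\log_2n_*\rfloor-2\ge1$.

- If $\alpha>0$, let $\mathcal J=\{1,\dots,J\}$ and $b_j=\frac12(1-2^{-\alpha})2^{-j\alpha}$.
- If $\alpha=0$, then $\theta<1$, and we let $\mathcal J=\{J\}$ and $b_J=\frac12$.

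In both cases, $\Sigma=\sum_{j\in\mathcal J}2^{j(1-\theta)}$ satisfies $\varepsilon\sqrt\Sigma\ge c\Omega$.

Choose orthonormal vectors $e_*$ and $e_x,e'_x$, where $x$ runs over the binary words with length in $\mathcal J$. Fewer than $2^{J+2}\le d$ vectors are needed. For words of length $j$, put
$$\chi_j(x,y)=(-1)^{x_1y_1+\dots+x_{j-1}y_{j-1}+x_j+y_j},$$
and define
$$A=\sum_{j\in\mathcal J}4^{-(j+1)\beta}\sum_{x,y\in\{0,1\}^j}\chi_j(x,y)\,|e_x\otimes e_y\rangle\langle e_x\otimes e_y|.$$
This operator is self-adjoint and symmetric. The levels up to $j$ carry fewer than $4^{j+1}$ nonzero eigenvalues, so $s_k(A)\le k^{-\beta}$.

Let $u|j$ be the word formed by the first $j$ binary digits of $u$. In the pure setting, take
$$\rho^u=|\psi^u\rangle\langle\psi^u|,\qquad\psi^u=b_*e_*+\sum_{j\in\mathcal J}b_je_{u|j}.$$
In the mixed setting, take
$$\rho^u=b_*|e_*\rangle\langle e_*|+\sum_{j\in\mathcal J}\frac{b_j}2\,|e_{u|j}+e'_{u|j}\rangle\langle e_{u|j}+e'_{u|j}|.$$
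In each case $b_*\ge1/2$ is fixed by normalization.

If $\alpha>0$, $2^i\le k<2^{i+1}$ and $u|i=v|i$, then
$$\|\rho^u-\rho^v\|_1\le4\sum_{j>i}b_j\le2k^{-\alpha}.$$
For $\alpha=0$ there is nothing to check. Hence $(A,\rho)$ has class $(\alpha,\beta)$.

*Step 3: the graphons.* For $j\in\mathcal J$, put $a_j=\frac\varepsilon2\,2^{j(1-\theta/2)}\Sigma^{-1/2}$. Then
$$\sum_ja_j^22^{-j}=\frac{\varepsilon^2}4,\qquad\sum_ja_j\le\frac\varepsilon2\,2^{(J+1)/2}\le\frac12,$$
where the second bound follows from Cauchy–Schwarz. We can therefore choose disjoint sets $V$ and $S_j$ that occupy the fractions $1/2$ and $a_j$ of every dyadic interval of length $2^{-J}$. Define
$$\Delta_0(u,v)=\sum_{j\in\mathcal J}\mathbf 1_{S_j}(u)\mathbf 1_V(v)\chi_j(u|j,v|j),\qquad\Delta(u,v)=\Delta_0(u,v)+\Delta_0(v,u).$$
Take $\tilde W=\mathbf 1\{\Delta=1\}$ and $\hat W=\mathbf 1\{\Delta=-1\}$.

For a word $z$ of length $j-1$, let $\omega_z(v)=(-1)^{z_1v_1+\dots+z_{j-1}v_{j-1}+v_j}$. These Walsh functions are orthonormal in $L^2(I)$ as $z$ ranges over all finite words. Moreover, $v\mapsto\chi_j(u|j,v|j)$ equals $\pm\omega_{u|(j-1)}$. For $|f|\le1$, the inequalities of Cauchy–Schwarz and Bessel give
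$$\int_I|\mathcal T_{\Delta_0}f|=\sum_ja_j2^{1-j}\sum_{|z|=j-1}|\langle\omega_z,f\mathbf 1_V\rangle|\le\Big(\sum_ja_j^22^{1-j}\Big)^{1/2}|V|^{1/2}=\frac\varepsilon2.$$
Thus $\|\Delta\|_\square\le2\|\Delta_0\|_\square\le\varepsilon$.

*Step 4: the initial force.* Let $u\in S_j$ and $x=u|j$. Put $\pi_j=b_j^2$ in the pure setting and $\pi_j=b_j/2$ in the mixed setting. The operator $A^{\rho^v}$ vanishes on $e_*$ and $e'_x$, and
$$A^{\rho^v}e_x=4^{-(j+1)\beta}\pi_j\,\chi_j(x,v|j)\,e_x .$$
For $v\in V$, this sign is exactly $\Delta(u,v)$. So $e_x$ is an eigenvector of $A^{(\mathcal T_\Delta\rho)^u}$ with eigenvalue $\lambda_j=\frac124^{-(j+1)\beta}\pi_j$.

In the pure setting, the $(e_x,e_*)$ entry of $R(\rho,\rho)^u$ has modulus $\lambda_jb_jb_*$. In the mixed setting, its $(e_x,e'_x)$ entry has modulus $\lambda_jb_j/2$. Each is at least $c2^{-j\theta/4}$. Therefore
$$r^2\ge c\sum_{j\in\mathcal J}a_j2^{-j\theta/2}\ge c\,\varepsilon\sqrt\Sigma\ge c\,\Omega.$$

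Finally, let $d=\infty$ and $\alpha>0$. If $\theta>1$, the pair in Step 1 does not depend on $\varepsilon$. Otherwise, let the sums defining $A$ and $\rho$ run over all $j\ge1$. The class bounds and Steps 3 and 4 are unchanged, and only the graphons depend on $\varepsilon$. ∎

Since $\mathrm{Err}_\infty\le\mathrm{Err}_2\le\mathrm{Err}_1$, the two theorems determine the scope of $(\star)$. Say that a profile has *covering dimension at most $D$* if its range can be covered by $O(\delta^{-D})$ trace-norm balls of radius $\delta$ as $\delta\to0$. Say that $(\star)$ *holds* for $(A,\rho)$ if one constant works for all pairs of graphons.

**Corollary 1.** *Under Assumption 1, for either detection:*

1. *For a common initial state, $(\star)$ holds for every bounded $A$, even in trace norm, with a constant depending only on $T$ and $M$. The first power of the cut norm is optimal already for $d=2$.*
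2. *If $d=\infty$, then $(\star)$ holds for all profiles and all $A$ of Schatten class $p$ if and only if $p\le8$.*
3. *If $d=\infty$ and $D>0$, then $(\star)$ holds for all bounded $A$ and all pure profiles of covering dimension at most $D$ if and only if $D<12$. For mixed profiles the condition is $D<8$. At either threshold, the worst error has order $\varepsilon\sqrt{\log(1/\varepsilon)}$ as $\varepsilon\to0$.*
4. *If $d<\infty$, the best constant in $(\star)$ over all profiles and all $\|A\|_\infty\le M$ has order $\sqrt d$.*

*Proof.* A constant profile has class $(1,0)$, so item 1 follows from Theorem 1 and Step 1 of Theorem 2.

For $p\le8$, we have $s_k(A)\le\|A\|_8k^{-1/8}$, and Theorem 1 applies after enlarging $M$. For $p>8$, choose $\beta\in(1/p,1/8)$, and then $\alpha>0$ so small that $\theta<1$. The single pair in Theorem 2 has $\|A\|_p<\infty$ and error at least $c\varepsilon^\theta$. This proves item 2.

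Item 3 is the case $(\alpha,\beta)=(1/D,0)$, and item 4 is the case $\alpha=\beta=0$. ∎

## VI. Conclusions

We have found the worst-case cut-norm modulus of the quantum graphon system in each class $(\alpha,\beta)$. The setting of [1] has a Hilbert–Schmidt interaction and a common initial state, and either condition alone gives $(\star)$ in every dimension. When both are relaxed, the interaction can detect oscillations of the graphon that the cut norm averages out, and no feedback satisfying Assumption 1 prevents this.

These results concern the limiting system with bounded operators on a finite horizon. Unbounded Hamiltonians, non-unitary photon counting and the $N$-particle filter are not treated here.
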